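# A Short Determinantal Proof of the Exact Rank-one Factorization Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roundoff-error-free (REF) rank-one update of Escobedo (2022) converts an exact LU factorization of an integer matrix $A$ into one of $A+\mathbf v\mathbf w^T$, for integer vectors $\mathbf v,\mathbf w$, using $O(n^2)$ integer operations. Its correctness theorem presupposes that both matrices have nonzero leading principal minors, and it assumes that certain forward substitution entries, which serve as divisors, are nonzero. This paper gives a short, self-contained proof of that theorem under the same hypotheses. The substitution entries for $\mathbf v$ are determinants with last column taken from $\mathbf v$. The update adds multiples of this column to the others, so it leaves them unchanged. This observation replaces the six preparatory theorems of the original argument. The same column operation also yields an $O(n^2)$ update that needs only the hypothesis on leading principal minors.

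**Key words:** exact linear algebra, integer-preserving elimination, LU factorization, rank-one updates

## 1. Introduction

Many optimization algorithms solve a sequence of linear systems in which each coefficient matrix is a rank-one modification of the previous one. Updating a triangular factorization then takes $O(n^2)$ operations, whereas refactorizing takes $O(n^3)$. When the solutions must be exact, it is desirable for the update to work with integers of moderate length and to use only divisions that leave no remainder.

Escobedo (2022) designed such an update, called REF-ROU, for the roundoff-error-free (REF) LU factorization. It rests on an invariance property: forward substitution on $\mathbf v$ produces the same intermediate values with the factors of $A$ as with those of $\hat A=A+\mathbf v\mathbf w^T$. The algorithm computes these values from the old factors and then recovers the new factors from them. In the original paper, the invariance is reached through a sequence of identities for adjugates and inverses of triangular matrices. Here it follows from one elementary column operation.

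This paper makes two contributions:

1. It gives a proof of the main theorem of Escobedo (2022), with unchanged hypotheses and conclusion, that uses only the effect of transposition and elementary operations on a determinant.
2. It derives by the same method an update formula that remains valid when a divisor of REF-ROU vanishes, provided the leading principal minors of $A$ and $\hat A$ are nonzero.

Section 2 reviews earlier work and gives the definitions. Section 3 proves the invariance. Section 4 deduces the main theorem, illustrates it, and treats vanishing divisors. Section 5 concludes. The complete proof of the main theorem consists of Lemma 1, Theorem 1, and the induction in Section 4.1.

## 2. Background

Section 2.1 describes the closest earlier work and what is borrowed from it. Section 2.2 defines the REF framework and states the standing assumptions.

### 2.1. Rank-one Factorization Updates

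Updates of triangular factors go back to Bennett (1965) and were developed further by Gill et al. (1974) and Fletcher and Matthews (1985). Integer-preserving elimination and its description by minors are due to Edmonds (1967) and Bareiss (1968). For the associated factorization, see Zhou and Jeffrey (2008), Escobedo and Moreno-Centeno (2015), and Middeke et al. (2020). Chen et al. (2021) present sparse exact updates, including a rank-one update and downdate.

The result reproved here is Theorem 7 of Escobedo (2022); all numbering and comparisons refer to the arXiv version. Its proof, the only one known to me, has four stages:

- An adjugate formula of Elsner and Rózsa (1981) gives $\operatorname{adj}(A)\mathbf v=\operatorname{adj}(\hat A)\mathbf v$ and a transposed counterpart (Theorems 1 and 2).
- A nesting property of triangular inverses transfers these identities to the final substitution vectors (Proposition 1, Theorems 3 and 4).
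- Factorizations of further submatrices transfer them to the intermediate vectors (Theorems 5 and 6).
- A divisibility lemma and an induction complete the argument (Lemma 1, Theorem 7).

The present proof replaces the first three stages by a single column operation, and it needs no separate divisibility lemma.

The algorithm, the statement of the invariance, and the plan of the closing induction are Escobedo's. The fact that substitution entries are elimination entries, and hence minors, is also known (Escobedo and Moreno-Centeno 2015). Indeed, Escobedo (2022) uses it later to analyze when a divisor vanishes. The simplification offered here is to apply this fact at the outset, to $A$ and $\hat A$ simultaneously.

### 2.2. The Roundoff-error-free Factorization Framework

Write $[k]$ for the list $1,\dots,k$, which is empty when $k=0$. Let $M_I^J$ be the submatrix of $M$ with rows $I$ and columns $J$. For example, $M_{[k],i}^{[k],j}$ has rows $1,\dots,k,i$ and columns $1,\dots,k,j$.

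*Integer-preserving Gaussian elimination* (IPGE) on a possibly rectangular matrix $M$ starts from $m^{(0)}_{ij}=m_{ij}$ and $p_0=1$. Step $k$ takes the pivot $p_k=m^{(k-1)}_{kk}$ and computes

$$
m^{(k)}_{ij}=\frac{p_k\,m^{(k-1)}_{ij}-m^{(k-1)}_{ik}\,m^{(k-1)}_{kj}}{p_{k-1}},\qquad i,j>k. \tag{1}
$$

This recursion commutes with transposition. Its entries and pivots are denoted by $a^{(k)}_{ij},\rho_k$ when $M=A$, and by $\hat a^{(k)}_{ij},\hat\rho_k$ when $M=\hat A$.

**Assumption 1.** $A\in\mathbb Z^{n\times n}$ with $n\ge2$, $\mathbf v,\mathbf w\in\mathbb Z^n$, and $\hat A=A+\mathbf v\mathbf w^T$.

**Assumption 2.** The pivots $\rho_1,\dots,\rho_n$ and $\hat\rho_1,\dots,\hat\rho_n$ are nonzero.

An update $\gamma\mathbf v\mathbf w^T$ with $\gamma\in\mathbb Z$, including a downdate, is covered by absorbing $\gamma$ into $\mathbf v$. Assumption 2 says that both REF factorizations exist without permutations, as the original theorem presupposes. By Lemma 1 below, it is equivalent to the nonvanishing of all leading principal minors of $A$ and $\hat A$.

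The factorization REF-LU$(A)=LD^{-1}U$ consists of the lower-triangular, upper-triangular, and diagonal matrices with entries

$$
l_{ik}=a^{(k-1)}_{ik},\qquad u_{ki}=a^{(k-1)}_{ki}\quad(i\ge k),\qquad d_{kk}=\rho_{k-1}\rho_k. \tag{2}
$$

Since $l_{kk}=u_{kk}=\rho_k$, only $L$ and $U$ have to be computed.

*REF forward substitution* on $\mathbf v$ with $L$, and on $\mathbf w$ with $U^T$, starts from $\mathbf y^{(0)}=\mathbf v$ and $\mathbf z^{(0)}=\mathbf w$. For $1\le k<i\le n$, it computes

$$
y^{(k)}_i=\frac{\rho_k\,y^{(k-1)}_i-l_{ik}\,y^{(k-1)}_k}{\rho_{k-1}},\qquad
z^{(k)}_i=\frac{\rho_k\,z^{(k-1)}_i-u_{ki}\,z^{(k-1)}_k}{\rho_{k-1}}. \tag{3}
$$

Entries with $i\le k$ are carried over unchanged. The objects $\hat L,\hat D,\hat U,\hat{\mathbf y}^{(k)},\hat{\mathbf z}^{(k)}$ are defined in the same way from $\hat A$, with the same starting vectors $\mathbf v$ and $\mathbf w$.

## 3. Theoretical Insights

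The first result is classical (Edmonds 1967, Bareiss 1968). Its standard proof is included so that nothing has to be quoted.

**Lemma 1.** *If the pivots $p_1,\dots,p_k$ of $M$ are nonzero, then*

$$
m^{(k)}_{ij}=\det M_{[k],i}^{[k],j}\qquad\text{for all } i,j>k.
$$

*Proof.* Let $N=M_{[k],i}^{[k],j}$. For $t=1,\dots,k$, multiply each row of $N$ below row $t$ by $p_t/p_{t-1}$, and subtract the multiple of row $t$ that clears its entry in column $t$. To the right of column $t$, this is step $t$ of (1). The result is therefore upper triangular, with diagonal $p_1,\dots,p_k,m^{(k)}_{ij}$.

The subtractions preserve the determinant, and the scalings of the $r$th row telescope to $p_{r-1}$. Hence

$$
p_1\cdots p_k\,m^{(k)}_{ij}=p_0p_1\cdots p_k\det N.
$$

Cancel the pivots and recall that $p_0=1$. $\square$

The invariance behind the algorithm follows at once.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat y^{(k)}_i=y^{(k)}_i$ and $\hat z^{(k)}_i=z^{(k)}_i$ for $0\le k<i\le n$, and these numbers are integers.*

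*Proof.* The first recursion in (3) is recursion (1) in the last column of the matrix $[A\ \ \mathbf v]$, and likewise for $[\hat A\ \ \mathbf v]$. Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $A$. Restricting all vectors to the rows $1,\dots,k,i$, Lemma 1 gives

$$
\hat y^{(k)}_i=\det\big[\,\mathbf a_1+w_1\mathbf v,\ \dots,\ \mathbf a_k+w_k\mathbf v,\ \mathbf v\,\big]
=\det\big[\,\mathbf a_1,\ \dots,\ \mathbf a_k,\ \mathbf v\,\big]=y^{(k)}_i .
$$

The middle equality subtracts multiples of the last column from the others. The common value is the determinant of an integer matrix. The same argument applied to $\hat A^T=A^T+\mathbf w\mathbf v^T$ proves the claim for $\mathbf z$. $\square$

## 4. REF Rank-One Update Algorithm

Section 4.1 states REF-ROU and proves the main theorem. Section 4.2 illustrates the proof. Section 4.3, on which the main theorem does not depend, treats vanishing divisors.

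### 4.1. Standard Version

Algorithm 1 is Algorithm 2 of Escobedo (2022), with three changes of presentation. The working diagonal has its own name $\delta_i$, the substitutions are listed before the main loop, and the original's last line appears as the pass $k=n$. By convention, $\hat l_{00}=1$.

> **Algorithm 1 (REF-ROU).** *Input:* $L$, $U$, $\mathbf v$, $\mathbf w$, and the diagonal of $A$.
>
> **Step 1.** For $i=1,\dots,n$, set
> $$\hat l_{i1}=l_{i1}+v_iw_1,\qquad \hat u_{1i}=u_{1i}+v_1w_i,\qquad \delta_i=a_{ii}+v_iw_i.$$
>
> **Step 2.** Compute $\mathbf y^{(k)}$ and $\mathbf z^{(k)}$ by (3), for $k=1,\dots,n-1$.
>
> **Step 3.** For $k=2,\dots,n$:
>
> (a) For $i=k,\dots,n$, set
> $$\delta_i\leftarrow\frac{\hat l_{k-1,k-1}\,\delta_i-\hat l_{i,k-1}\,\hat u_{k-1,i}}{\hat l_{k-2,k-2}}.$$
> Then set $\hat l_{kk}=\hat u_{kk}=\delta_k$.
>
> (b) For $i=k+1,\dots,n$, set
> $$\hat l_{ik}=\frac{\hat l_{kk}\,y^{(k-1)}_i-\hat l_{k-1,k-1}\,y^{(k)}_i}{y^{(k-1)}_k},\qquad \hat u_{ki}=\frac{\hat u_{kk}\,z^{(k-1)}_i-\hat u_{k-1,k-1}\,z^{(k)}_i}{z^{(k-1)}_k}.$$
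>
> *Output:* $\hat L$, $\hat U$.

**Theorem 2** (Escobedo 2022, Theorems 7 and 8). *Suppose that Assumptions 1 and 2 hold, and that $y^{(k-1)}_k\ne0$ and $z^{(k-1)}_k\neq0$ for $k=2,\dots,n-1$. Then Algorithm 1 returns REF-LU$(\hat A)$ in $O(n^2)$ integer operations, and all of its divisions are exact.*

*Proof.* Count Step 1 as pass $1$. We show by induction that, after pass $k$, the first $k$ columns of $\hat L$ and rows of $\hat U$ are correct, and $\delta_i=\hat a^{(k-1)}_{ii}$ for $i\ge k$. For $k=1$ this holds because $l_{i1}=a_{i1}$ and $u_{1i}=a_{1i}$.

Let $k\ge2$. By (2) and the induction hypothesis, Step 3(a) is step $k-1$ of (1) for $\hat A$ at position $(i,i)$. It therefore yields $\delta_i=\hat a^{(k-1)}_{ii}$, and in particular $\delta_k=\hat\rho_k$.

For $i>k$, write (3) for $\hat A$, and use Theorem 1 to remove the hats from the substitution entries. The true entries $\hat l_{ik}$ and $\hat u_{ki}$ then satisfy

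$$
\hat\rho_{k-1}\,y^{(k)}_i=\hat\rho_k\,y^{(k-1)}_i-\hat l_{ik}\,y^{(k-1)}_k,\qquad
\hat\rho_{k-1}\,z^{(k)}_i=\hat\rho_k\,z^{(k-1)}_i-\hat u_{ki}\,z^{(k-1)}_k .
$$

Step 3(b) solves these equations for $\hat l_{ik}$ and $\hat u_{ki}$, which completes the induction.

Every divisor is nonzero by hypothesis. Every quotient is an IPGE entry of $\hat A$, $[A\ \ \mathbf v]$, or $[A^T\ \ \mathbf w]$, so it is an integer by Lemma 1. Finally, there are $O(n^2)$ assignments, each requiring at most four operations. $\square$

The proof also bounds the size of the operands. Let $\sigma$ be the largest absolute value of an entry of $A$, $\hat A$, $\mathbf v$, or $\mathbf w$. Each stored number is a minor of order at most $n$ formed from such entries, so Hadamard's inequality bounds its absolute value by $(\sigma\sqrt n)^n$. All stored numbers and intermediate results thus have $O(n\log(n\sigma))$ bits.

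### 4.2. Numerical Example

Take the leading $3\times3$ part of the example in Escobedo (2022):

$$
A=\begin{bmatrix}3&8&7\\5&3&5\\6&-2&1\end{bmatrix},\quad
\mathbf v=\begin{bmatrix}1\\5\\7\end{bmatrix},\quad
\mathbf w=\begin{bmatrix}2\\6\\3\end{bmatrix},\quad
\hat A=\begin{bmatrix}5&14&10\\15&33&20\\20&40&22\end{bmatrix}.
$$

For $k=2$ and $i=3$, Theorem 1 reads

$$
\hat y^{(2)}_3=\det\begin{bmatrix}5&14&1\\15&33&5\\20&40&7\end{bmatrix}
=\det\begin{bmatrix}3&8&1\\5&3&5\\6&-2&7\end{bmatrix}=y^{(2)}_3=25.
$$

The second matrix arises from the first by subtracting $2\mathbf v$ and $6\mathbf v$ from the first two columns. We also have $y^{(1)}_2=10$, $y^{(1)}_3=15$, $\hat\rho_1=5$, and $\hat\rho_2=-45$. Step 3(b) gives

$$
\hat l_{32}=\frac{-45\cdot15-5\cdot25}{10}=-80,
$$

in agreement with the minor $5\cdot40-20\cdot14$ of $\hat A$.

### 4.3. Special Cases

Algorithm 1 breaks down when a divisor in Step 3(b) is zero. Escobedo (2022) addresses this with two adjustment procedures, one of which permutes the factorization. Those procedures are not analyzed here. Instead, we show that under Assumptions 1 and 2 a different formula makes them unnecessary.

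The formula is an integer-preserving form of the recurrence of Bennett (1965). As I recall, its symmetric case underlies the exact Cholesky update of Chen et al. (2021), and no novelty is claimed for the recurrence itself. The proof uses the bordered matrix familiar from the Sherman–Morrison formula (see Hager 1989).

**Theorem 3.** *Under Assumptions 1 and 2, for $1\le k\le i\le n$,*

$$
\hat l_{ik}=\frac{\hat\rho_{k-1}\,l_{ik}+y^{(k-1)}_i z^{(k-1)}_k}{\rho_{k-1}},\qquad
\hat u_{ki}=\frac{\hat\rho_{k-1}\,u_{ki}+y^{(k-1)}_k z^{(k-1)}_i}{\rho_{k-1}}. \tag{4}
$$

*Evaluating (3), and then (4) for $k=1,\dots,n$, produces REF-LU$(\hat A)$ in $O(n^2)$ integer operations with exact divisions. No condition on the substitution entries is required.*

*Proof.* Consider the matrices

$$
B=\begin{bmatrix}A&\mathbf v\\ \mathbf w^T&-1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\hat A&\mathbf v\\ \mathbf 0^T&-1\end{bmatrix}.
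$$

Adding $w_j$ times the last column to column $j$, for each $j\le n$, turns the first into the second. These operations preserve every minor containing the last column. Hence, for index lists $I,J$ from $[n]$ of equal length,

$$
\det B_{I,n+1}^{J,n+1}=-\det\hat A_I^J. \tag{5}
$$

Fix $0\le k<n$ and $k<i,j\le n$. After $k$ steps of IPGE on $B$, the entries in rows $i,n+1$ and columns $j,n+1$ form the matrix

$$
C=\begin{bmatrix}a^{(k)}_{ij}&y^{(k)}_i\\ z^{(k)}_j&-\hat\rho_k\end{bmatrix}.
$$

The off-diagonal entries are identified by comparing (1) with (3). The bottom-right entry is given by Lemma 1 and (5) with $I=J=[k]$.

Now apply the $k$ rounds of row operations from the proof of Lemma 1 to $N=B_{[k],i,n+1}^{[k],j,n+1}$. The result is block upper triangular, with diagonal blocks $\rho_1,\dots,\rho_k,C$. Row $r\le k$ has been scaled by $\rho_{r-1}$, and each of the last two rows by $\rho_k$. It follows that $\det C=\rho_k\det N$, which is a case of Sylvester's identity. By (5) and Lemma 1, $\det N=-\hat a^{(k)}_{ij}$. Therefore

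$$
\rho_k\,\hat a^{(k)}_{ij}=\hat\rho_k\,a^{(k)}_{ij}+y^{(k)}_i z^{(k)}_j .
$$

Replacing $k$ by $k-1$ and taking the positions $(i,k)$ and $(k,i)$ gives (4).

The only new quantity on the right of (4) is $\hat\rho_{k-1}$. It equals $1$ for $k=1$, and otherwise it is the entry $\hat l_{k-1,k-1}$ from the previous pass. All divisors are pivots of $A$, and all quotients are integers by Lemma 1. There are $O(n^2)$ assignments of four operations each. $\square$

In the example of Section 4.2, $l_{32}=-54$ and $z^{(1)}_2=2$. Formula (4) gives $\hat l_{32}=(5\cdot(-54)+15\cdot2)/3=-80$, as before.

## 5. Conclusion and Future Work

The correctness of REF-ROU comes down to two facts: integer-preserving elimination computes minors, and a minor with a column taken from $\mathbf v$ is unchanged by adding $\mathbf v\mathbf w^T$ to $A$. Together they prove the theorem of Escobedo (2022) under its original hypotheses. Applied to a bordered matrix, they also give an update that divides only by the old pivots.

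Both updates are proved here for matrices $A$ and $\hat A$ with nonzero leading principal minors. Updates that force a new pivot order are outside the scope of this paper, and no running times were measured. It would be natural to examine whether the same viewpoint shortens the analysis of exact updates with permutations.
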